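# To Learn from a Reviewer Who Hides His Bias: A Sharp Law for Gaussian Multi-Aspect Ratings

Claude

*Autonomous unpublished manuscript*

**Abstract**—A platform can learn from an extremely biased reviewer by committing to ratings that evolve with its own later observations. We ask how much it loses because the reviewer's bias is hidden. In our model, one user knows the mean quality of $d$ aspects of a service and has linear utility in the ratings. The platform posts unrestricted real-valued ratings for $T\ge2$ periods and observes quality with independent unit-variance Gaussian noise. We measure its total excess squared error in the worst case over qualities and biases. If the bias is known, even up to sign, the optimal loss is exactly $2T/(T-1)$ for every $d$. If each aspect carries its own hidden sign, the optimal loss is
$$\Big(\frac{2}{\sqrt\pi}+o(1)\Big)\frac{T}{T-1}\sqrt{d\ln d}$$
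as $d\to\infty$, uniformly in $T$. It is achieved by a strictly truthful mechanism that asks the user to declare his bias and shifts the ratings in his favor. The existing approach, which elicits only the quality, has optimal loss $2dT/(T-1)$.

**Index Terms**—crowdsourcing, hidden bias, commitment, mechanism design without payments, bias-variance trade-off.

## I. Introduction

Crowdsourcing platforms seldom publish just one score. A hotel is rated on its rooms, service and location, and a live map rates every road segment. A reviewer may know these qualities long before the platform does, yet want some scores raised and others lowered. A resident, for example, would like his own street to look congested and the parallel streets to look clear. If he is anonymous, the platform does not know which way he is pushing any score.

Boleslavsky and Lewis [1] showed how to use an advisor with a known extreme bias by letting decisions evolve with observed outcomes. Hao and Duan [2] carried this idea to crowdsourcing, where the sign of the bias is hidden. Their time-evolving mechanism handles one score and two known candidate distributions. It asks only for the service type and makes both bias types indifferent between all reports. This suggests a question: *what does it cost the platform that the bias is hidden, and is indifference the right response?*

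Uncertain bias has been studied in cheap talk without commitment [3]. Multidimensional cheap talk with state-independent preferences is treated in [4], [5], and commitment with many biased senders in [6]. Closest in spirit is Frankel [7], who studies delegation to an agent with unknown preferences. In his settings, the max-min optimal mechanisms make all preference types behave alike. We find that such mechanisms are far from optimal when the platform has its own noisy observations. We know of no earlier work that determines how the cost of a hidden bias grows with the number of ratings.

Our analysis leads to a statistical problem: how accurate can an estimator be at one point if its statistical bias is bounded everywhere? Constrained risk inequalities [8] and the bias-variance bounds of Derumigny and Schmidt-Hieber [9] address such questions through change-of-measure inequalities. We use that idea, the random-sign mixtures of minimax testing [10], and Bargmann's correspondence between Gaussian $L^2$ spaces and entire functions [11]. In our problem, the direct change-of-measure bound gives the constant $1$, which is not sharp. The constant $2/\sqrt\pi$ requires an extremal bound for entire functions and a matching construction.

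Our main results, all for the Gaussian model of Section II, are as follows.

- *A bias known up to sign costs a constant.* The optimal total loss is $2T/(T-1)$ in every dimension. For a single score, hiding the sign therefore costs nothing (Theorem 1).

- *A sharp law for hidden bias.* With one hidden sign per aspect, no mechanism beats $(2/\sqrt\pi-o(1))\frac{T}{T-1}\sqrt{d\ln d}$ as $d\to\infty$ (Theorem 2). A strictly truthful mechanism matches this bound, even if the bias may be any unit vector (Theorem 3). Mechanisms based on indifference lose an extra factor of order $\sqrt{d/\ln d}$.

- *The logarithm comes from balanced signs.* If at least a fixed fraction $q\in(1/2,1)$ of the signs are positive, the optimal loss has order $\sqrt d$ (Proposition 1). With independent fair signs and a sufficiently diffuse Gaussian prior on quality, the sharp law also holds for expected loss (Proposition 2).

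Section II sets up the model, and Section III solves two benchmarks. Section IV gives the limits under known and hidden bias, and Section V builds the matching mechanism. Section VI contains the extensions, and Section VII concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model of Multi-Aspect Ratings

A service has type $\mu\in\mathbb R^d$. Its states $\theta_1,\dots,\theta_T$ in $T\ge2$ periods are independent with law $N(\mu,I_d)$. A known noise variance $\sigma^2$ would multiply every loss below by $\sigma^2$. In period $t$, the platform posts a rating $a_t\in\mathbb R^d$ and then observes $\theta_t$.

One user privately knows $\mu$ and his bias $b$, which lies in a known set $B$ of unit vectors. His utility is
$$\mathbb E_\mu\langle b,\bar a\rangle,\qquad \bar a=\frac1T\sum_{t=1}^Ta_t .$$
Giving each aspect its own positive or negative bias yields the set
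$$B_\pm=\{-1/\sqrt d,\ +1/\sqrt d\}^d .$$
For $d=1$, these are the preferences in [2].

### B. Commitment Game Formulation

The game has two stages.

- Stage I: The platform commits to a message set and to ratings $a_t(m;\theta_1,\dots,\theta_{t-1})$ for each message $m$. Ratings may be randomized and must be integrable under every $\mu$. There are no payments.
- Stage II: The user sends a message that maximizes his utility, and the ratings are carried out.

We consider mechanisms in which every pair $(\mu,b)$ has a best response. The message set is arbitrary, so a message can also be a complete plan for talking to the platform over time. A mechanism is *strictly truthful* if its messages are pairs $(\hat\mu,v)\in\mathbb R^d\times B$ and the unique best response of $(\mu,b)$ is $(\mu,b)$.

### C. Performance Metric: Total System Loss

The platform's cost is $\sum_t\mathbb E_\mu|a_t-\theta_t|^2$. Its excess over the cost of a platform that knows $\mu$ is
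$$L(\mu,m)=\sum_{t=1}^T\mathbb E_\mu|a_t-\mu|^2 .$$

**Definition 1.** The *loss* of a mechanism is the supremum of $L(\mu,m)$ over $\mu\in\mathbb R^d$, $b\in B$ and best responses $m$. The infimum of the loss over mechanisms is $L^*(B)$.

Our lower bounds use only one best response for each $(\mu,b)$. They therefore hold even if the user breaks ties in the platform's favor. Throughout, we write
$$c_T=\frac{T}{T-1}.$$

## III. Two Benchmark Schemes: Ignoring the User and Ignoring His Bias

### A. Benchmark 1: Learning from Observations Alone

**Lemma 1.** Suppose the ratings ignore the message and the first period is not counted. The smallest worst-case loss is $d\sum_{t=1}^{T-1}1/t\ge d\ln T$.

### B. Benchmark 2: Bias-Blind Mechanisms

Call a mechanism, together with a choice of best responses, *bias-blind* if the resulting mean rating $\mathbb E_\mu\bar a$ does not depend on $b$. This includes every mechanism that truthfully elicits only the service type, as in [2].

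**Lemma 2.** Let $B\supseteq B_\pm$. The smallest worst-case loss of a bias-blind mechanism, at the chosen best responses, is $2d\,c_T$. It is attained by truthful reporting under
$$a_t=\hat\mu+\frac2{T-1}\sum_{i<t}(\theta_i-\hat\mu).\tag{1}$$

Appendix A proves both lemmas. Rule (1) follows the report at first and later overcorrects it, so that the report cancels out of $\bar a$. One biased report thus replaces $\ln T$ by a constant. However, the platform pays this constant in each of the $d$ directions.

## IV. Fundamental Limits under Known and Hidden Bias

### A. Bias Known up to Sign

**Theorem 1.** Let $e$ be a unit vector. For all $d\ge1$ and $T\ge2$,
$$L^*(\{e\})=L^*(\{-e,e\})=2c_T .$$
Strictly truthful mechanisms approach this value.

The proof is in Appendix B. The platform applies (1) along $e$ and trusts the user in the other $d-1$ directions, where he has nothing to gain.

### B. A Hidden Sign on Every Aspect

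Consider any mechanism with finite loss $L$, and put $n=T-1$ and $r^2=L/c_T$. By Jensen's inequality, a best response of $(\mu,b)$ satisfies
$$n\,\mathbb E_\mu|\bar a-\mu|^2\le r^2.\tag{2}$$
No other message gives this user more utility. Hence
$$\sqrt n\,\big\langle b,\ \mathbb E_\mu\bar a(m)-\mu\big\rangle\le r\qquad\text{for all }m,\ \mu\text{ and }b\in B.\tag{3}$$

So each message that is used defines an estimator which is accurate at one point and nearly unbiased everywhere. Averaging this estimator over sign vectors produces an entire function of one variable. The next lemma limits how early such a function can rise if it must stay bounded afterwards.

**Lemma 3.** Let $\rho>0$. Let $F$ be entire, with
$$|F(w)|\le e^{|w|^2/2-\pi\rho^2/8}\ \text{ for }\operatorname{Re}w>0,\qquad |F(z)|\le2\ \text{ for real }z\ge\rho .$$
Then, for $\rho/\sqrt2<z<\rho$,
$$|F(z)|\le2\exp\Big(-\int_z^\rho\sqrt{\rho^2-s^2}\,ds\Big).$$

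**Theorem 2.** For every $\varepsilon>0$ there is $d_0$ such that, for all $d\ge d_0$, $T\ge2$ and $B\supseteq B_\pm$,
$$L^*(B)\ge\Big(\frac2{\sqrt\pi}-\varepsilon\Big)c_T\sqrt{d\ln d}.$$

The proofs are in Appendices C and D. The growth bound in Lemma 3 would by itself allow $F$ to reach size one at $z=\rho\sqrt\pi/2$. Boundedness on the half-line delays this to $z\approx\rho$. That delay is the factor $2/\sqrt\pi$.

## V. New Time-Evolving Mechanism with Bias Declaration

### A. The Platform's Audit Function

The platform needs a correction that is almost zero after an honest report and that undoes any large lie on average. Write $\mathbb E^h$ for expectation when $X\sim N(h,I_d)$. Here $h$ is the rescaled lie.

**Lemma 4.** Fix $\varepsilon>0$ and put $r_0^2=(2/\sqrt\pi+\varepsilon)\sqrt{d\ln d}$. For all large $d$, there are functions $A:\mathbb R^d\to\mathbb R^d$ and $f:\mathbb R^d\to[0,1]$ such that, for every $h$, we have $\mathbb E^h|A(X)|^2<\infty$ and
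$$\mathbb E^hA(X)=f(h)\,h,\qquad (1-f(h))\,|h|\le r_0,\qquad \mathbb E^0|A(X)|^2\le\frac{\sqrt d}{\ln d}.$$

Appendix E constructs $A$ explicitly. For comparison, the exact correction $A(X)=X$ has second moment $d$ after an honest report.

### B. Mechanism Design and Performance Analysis

Fix $\varepsilon>0$ and set
$$r^2=(1+\varepsilon)r_0^2,\qquad \nu=\frac{\ln(2+2/\varepsilon)}{2r_0^2},\qquad g(x)=(1-2\nu)^{-d/2}\exp\Big(-\frac{\nu|x|^2}{1-2\nu}\Big).$$

**Definition 2 (Bias-Declaration Mechanism).** Let $n=T-\lceil T/\sqrt{\ln d}\rceil$.

- Period 0: The user declares a service type $\hat\mu$ and a bias $v\in B$. Let $P$ be the orthogonal projection onto $v^\perp$.
- Periods $1,\dots,n$: The platform posts $a_t=\hat\mu+rv/\sqrt n$. It then computes $X=n^{-1/2}\sum_{t\le n}(\theta_t-\hat\mu)$ and
$$W=r\,(g(X)-1)\,v+\langle v,X\rangle v+PA(X).$$
- Periods $n+1,\dots,T$: The platform posts
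$$a_t=\hat\mu+\frac{rv}{\sqrt n}+\frac{T}{T-n}\cdot\frac{W}{\sqrt n}.$$

**Theorem 3.** Fix $\varepsilon>0$. For all large $d$, every $T\ge2$ and every set $B$ of unit vectors, the mechanism in Definition 2 is strictly truthful. Its loss is at most $(1+o(1))\,c_T\,r^2$ as $d\to\infty$, uniformly in $T$ and $B$.

The proof is in Appendix F. The term $rv/\sqrt n$ is a concession to the user, and it elicits $b$ in the same way as the spherical scoring rule [12]. The first term of $W$ withdraws the concession as the lie grows. The second cancels any lie along the declared bias. The third keeps the gain from all other lies below the value of the concession.

### C. Comparison with the Benchmarks

Letting $\varepsilon\to0$ in Theorems 2 and 3 gives our main result.

**Corollary 1.** As $d\to\infty$, uniformly over $T\ge2$ and sets of unit vectors $B\supseteq B_\pm$,
$$L^*(B)=\Big(\frac2{\sqrt\pi}+o(1)\Big)c_T\sqrt{d\ln d}.$$

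**Table I. Optimal worst-case total loss.**

| Scheme | Loss |
|---|---|
| No use of the message (first period not counted) | $d\sum_{t<T}1/t$ |
| Hidden signs, bias-blind mechanism | $2d\,c_T$ |
| Hidden signs, any mechanism | $(2/\sqrt\pi+o(1))\,c_T\sqrt{d\ln d}$ |
| Bias known up to sign | $2c_T$ |

Almost all of the loss in Theorem 3 comes from the concession, which shifts each score by only about $(\ln d/d)^{1/4}T^{-1/2}$ when $v\in B_\pm$. Favoring the user is unavoidable. If the average rating is unbiased for every type, the mechanism is bias-blind and loses at least $2d\,c_T$.

## VI. Extensions to Asymmetric Biases and Expected Loss

### A. Mostly Positive Biases

Let $B_q$ consist of the vectors in $B_\pm$ with at least $qd$ positive coordinates. The platform still does not know which coordinates these are.

**Proposition 1.** Fix $q\in(1/2,1)$. Then $L^*(B_q)=\Theta(\sqrt d)$ as $d\to\infty$, uniformly in $T\ge2$, with constants depending on $q$.

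The proof is in Appendix G. Lowering all scores now punishes every type, so a quadratic penalty can replace the audit function. Under $B_\pm$, a punishment for one type is a reward for the opposite type.

### B. Expected Loss under a Prior

The metric in [2] averages over service types and biases. The sharp law survives such averaging when the prior is diffuse.

**Proposition 2.** Let $\mu\sim N(0,\omega^2I_d)$ with $(T-1)\omega^2\ge d$, and let $b$ be independent of $\mu$ and uniform on $B_\pm$. The infimum of the expected loss over mechanisms and measurable best-response strategies is $(2/\sqrt\pi+o(1))\,c_T\sqrt{d\ln d}$ as $d\to\infty$, uniformly in such $T$ and $\omega$.

The proof is in Appendix H.

## VII. Conclusion

In the Gaussian model, hiding a reviewer's bias costs nothing when there is one score. With $d$ separately signed scores, it raises the optimal loss from $2c_T$ to $(2/\sqrt\pi+o(1))c_T\sqrt{d\ln d}$. To reach this value, the platform must learn the bias and concede something to it.

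The sharp constant is asymptotic in $d$, and we have not determined the optimum for a fixed $d\ge2$. Our analysis also assumes linear utility, unrestricted ratings and a user who knows $\mu$ exactly. Relaxing these assumptions is a natural next step.

## References

[1] R. Boleslavsky and T. R. Lewis, "Evolving influence: Mitigating extreme conflicts of interest in advisory relationships," *Games and Economic Behavior*, vol. 98, pp. 110–134, 2016.

[2] S. Hao and L. Duan, "To save mobile crowdsourcing from cheap-talk: A game theoretic learning approach," arXiv:2306.06791, 2023.

[3] M. Li and K. Madarász, "When mandatory disclosure hurts: Expert advice and conflicting interests," *Journal of Economic Theory*, vol. 139, 2008.

[4] A. Chakraborty and R. Harbaugh, "Persuasion by cheap talk," *American Economic Review*, vol. 100, no. 5, 2010.

[5] E. Lipnowski and D. Ravid, "Cheap talk with transparent motives," *Econometrica*, vol. 88, no. 4, 2020.

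[6] J. Best, D. Quigley, M. Saeedi, and A. Shourideh, "Divide and confer: Aggregating information without verification," arXiv:2507.17609, 2025.

[7] A. Frankel, "Aligned delegation," *American Economic Review*, vol. 104, no. 1, 2014.

[8] L. D. Brown and M. G. Low, "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, vol. 24, no. 6, 1996.

[9] A. Derumigny and J. Schmidt-Hieber, "On lower bounds for the bias-variance trade-off," *Annals of Statistics*, vol. 51, no. 4, 2023; arXiv:2006.00278.

[10] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[11] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Communications on Pure and Applied Mathematics*, vol. 14, 1961.

[12] T. Gneiting and A. E. Raftery, "Strictly proper scoring rules, prediction, and estimation," *Journal of the American Statistical Association*, vol. 102, 2007.

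[13] E. M. Stein, *Harmonic Analysis*. Princeton University Press, 1993, Ch. VIII, Proposition 2.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* The running mean has loss $d/(t-1)$ in period $t\ge2$. Under the prior $N(0,\omega^2I_d)$, every rating in that period has expected loss at least $d/(t-1+\omega^{-2})$. Sum over $t$ and let $\omega\to\infty$. ∎

*Lemma 2.* Under (1), $\mathbb E_\mu\bar a=\mu$ for every report, so truth is a best response. Its loss is
$$\frac{4d}{(T-1)^2}\sum_{t=1}^T(t-1)=2d\,c_T .$$

Conversely, take a bias-blind mechanism with finite worst-case loss $L$ and mean rating $U(\mu)$. Every message $m$ satisfies $\langle b,\mathbb E_\mu\bar a(m)-U(\mu)\rangle\le0$ for all $b\in B_\pm$. This set is symmetric and spans $\mathbb R^d$, so $\mathbb E_\mu\bar a(m)=U(\mu)$ for all $m$ and $\mu$.

Hence $U$ is smooth, and we may differentiate it under the Gaussian integral using any fixed message. At the point $\mu$, use a message chosen at $\mu$. Cauchy–Schwarz gives
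$$\operatorname{div}U(\mu)=\frac1T\sum_t\mathbb E_\mu\Big\langle a_t-\mu,\sum_{i<t}(\theta_i-\mu)\Big\rangle\le\frac1T\sqrt{L\cdot\frac{dT(T-1)}2}.$$
Also $|U(\mu)-\mu|\le\sqrt{L/T}$. By the divergence theorem, the average of $\operatorname{div}U$ over a ball tends to $d$ as the radius grows. The displayed bound is therefore at least $d$, which gives $L\ge2d\,c_T$. ∎

## Appendix B: Proof of Theorem 1

*Upper bound.* After the message $(\hat\mu,v)$, post
$$a_t=\hat\mu+\frac{2}{T-1}\sum_{i<t}\langle e,\theta_i-\hat\mu\rangle\,e+\mathbf 1_{\{t=T\}}\,\eta\,v\exp(-|\theta_1-\hat\mu|^2),$$
where $\eta>0$. A user with $b=\pm e$ obtains
$$\langle b,\mu\rangle+\frac\eta T\,\langle b,v\rangle\,3^{-d/2}\exp(-|\mu-\hat\mu|^2/3).$$
This is uniquely maximized by the truth. The truthful loss tends to $2c_T$ as $\eta\to0$.

*Lower bound.* Take a mechanism with finite loss $L$. Let $U(\mu)$ be the best-response utility of $(\mu,e)$. Then $|U(\mu)-\langle e,\mu\rangle|\le\sqrt{L/T}$.

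Let $\mu'=\mu+\delta e$ with $\delta>0$, and let $m'$ be a best response of $(\mu',e)$. Let $\Lambda_t$ be the likelihood ratio of $\mu$ to $\mu'$ for the first $t$ states. It satisfies $\mathbb E_{\mu'}(1-\Lambda_t)^2=\exp(t\delta^2)-1$. Since $(\mu,e)$ could send $m'$,
$$U(\mu')-U(\mu)\le\frac1T\sum_t\mathbb E_{\mu'}\big[\langle e,a_t(m')-\mu'\rangle(1-\Lambda_{t-1})\big]\le\frac1T\Big(L\sum_t\big(\exp((t-1)\delta^2)-1\big)\Big)^{1/2}.$$
Sum this inequality over $k$ consecutive steps along $e$, divide by $k$, and let $k\to\infty$. The left side tends to $\delta$. Now divide by $\delta$ and let $\delta\to0$. We obtain $T^2\le LT(T-1)/2$, that is, $L\ge2c_T$. ∎

## Appendix C: Proof of Lemma 3

We use a Phragmén–Lindelöf argument on the slit domain
$$D=\{w:\operatorname{Re}w>0,\ \operatorname{Re}(w^2)>\rho^2/2\}\setminus[\rho,\infty).$$
Let $\Phi(w)=\int_\rho^w\sqrt{\rho^2-s^2}\,ds$, with the principal square root. This function is analytic off the rays $(-\infty,-\rho]$ and $[\rho,\infty)$.

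On either side of the slit, the integrand is purely imaginary. So $\operatorname{Re}\Phi=0$ there.

On the bounding hyperbola, $w^2+\bar w^2=\rho^2$, so $\Phi'(w)=\bar w$. Hence $\operatorname{Re}\Phi-|w|^2/2$ is constant along the hyperbola. At the vertex $\rho/\sqrt2$, it equals
$$-\rho^2\Big(\frac\pi8-\frac14\Big)-\frac{\rho^2}4=-\frac{\pi\rho^2}8 .$$
The two hypotheses therefore give $|Fe^{-\Phi}|\le2$ on $\partial D$. Also $|Fe^{-\Phi}|\le\exp(O(|w|^2))$ as $w\to\infty$ in $D$.

For $\eta>0$, set
$$H(w)=F(w)\,e^{-\Phi(w)}\exp\big(-\eta(\rho-w)^{9/4}\big),$$
using the principal power. As $w\to\infty$ in $D$, we have $3\pi/4-o(1)\le|\arg(\rho-w)|\le\pi$. Thus $\operatorname{Re}(\rho-w)^{9/4}\ge\frac12|\rho-w|^{9/4}$ for large $|w|$.

It follows that $H\to0$ at infinity, and that $\operatorname{Re}(\rho-w)^{9/4}\ge-C$ on $D$ for some constant $C$. The maximum principle gives $|H|\le2e^{\eta C}$ on $D$. Let $\eta\to0$ and evaluate at $w=z$. ∎

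## Appendix D: Proof of Theorem 2

Take a mechanism with finite loss, and let $n$ and $r$ be as in (2) and (3). We may assume $r^2\le2\sqrt{d\ln d}$, since otherwise the bound holds.

Fix a best response $m_0$ of some user with $\mu=0$. Put
$$Z=\sqrt n\,\bar a(m_0),\qquad X=n^{-1/2}\sum_{t\le n}\theta_t .$$
Under $\mu=0$, we have $X\sim N(0,I_d)$ and $\mathbb E_0|Z|^2\le r^2$. The ratings use only the first $n$ states. For these states, the likelihood ratio of $\mu=h/\sqrt n$ to $\mu=0$ is $\exp(\langle h,X\rangle-|h|^2/2)$.

Let $u,u'$ be independent and uniform on $B_\pm$. For $x\in\mathbb C$, define
$$\psi(x)=\mathbb E_u\,\mathbb E_0\big[\langle u,Z\rangle\,e^{x\langle u,X\rangle-x^2/2}\big].$$
This function is entire and odd. For real $x$, apply (3) with $\mu=xu/\sqrt n$ and $b=\pm u$, and average over $u$. This gives
$$|\psi(x)-x|\le r.\tag{4}$$
For complex $x$, put $y=|x|^2$. Cauchy–Schwarz and the Gaussian moment generating function give
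$$|\psi(x)|^2\le r^2\,\mathbb E\big[\langle u,u'\rangle e^{y\langle u,u'\rangle}\big]=r^2\tanh(y/d)\cosh^d(y/d)\le\frac{r^2y}{d}\,e^{y^2/(2d)}.\tag{5}$$

Write $\psi(x)=xF(x^2/\sqrt{2d})$ with $F$ entire, and let $z_0=r^2/\sqrt{2d}$. Then (5) and (4) become
$$|F(w)|\le\frac r{\sqrt d}\,e^{|w|^2/2}\quad(w\in\mathbb C),\qquad |F(z)-1|\le\sqrt{z_0/z}\quad(z>0).\tag{6}$$
Define $\rho>0$ by $e^{-\pi\rho^2/4}=2\sqrt{(\ln d)/d}$. Then $r/\sqrt d\le e^{-\pi\rho^2/8}$ and $\rho^2=(2/\pi+o(1))\ln d$.

Fix $\delta\in(0,1/4)$, and suppose that $z_0\le(1-2\delta)\rho$. By (6), $F$ satisfies the hypotheses of Lemma 3. At $z=(1-\delta)\rho$, we obtain
$$1-\sqrt{\frac{1-2\delta}{1-\delta}}\le|F(z)|\le2\exp\Big(-\rho^2\int_{1-\delta}^1\sqrt{1-s^2}\,ds\Big).$$
This is impossible once $d$ exceeds a threshold depending only on $\delta$. Therefore
$$r^2>(1-2\delta)\sqrt{2d}\,\rho=(1-2\delta)\Big(\frac2{\sqrt\pi}+o(1)\Big)\sqrt{d\ln d}.$$
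Since $L=c_Tr^2$ and $\delta$ is arbitrary, the theorem follows. ∎

## Appendix E: Proof of Lemma 4

Fix a small $\delta\in(0,1)$. Constants below may depend on $\delta$, and all limits are as $d\to\infty$. Set
$$\tau=\frac1{4(1+3\delta)},\quad \kappa=\frac{(1+\delta)\ln d}{2\pi},\quad \rho=\sqrt{\kappa/\tau},\quad J=\lceil1/\delta\rceil,\quad Q=\lfloor d^{1/(4J)}\rfloor .$$
We construct an entire function $F$ that rises from $0$ to $1$ on the positive axis. We then take $f(h)=F(|h|^2/\sqrt{2d})$.

**Step 1: A trigonometric substitute for $e^{i\tau\zeta w^2}$.** Define
$$\varphi_\zeta(s)=1+i\zeta\sin^2s-\sin^4s,\qquad G_\zeta(w)=\prod_{j=1}^J\varphi_\zeta(s_j)^{Q^j},\qquad s_j=w\sqrt{\frac{\tau}{JQ^j}} .$$
Thus $Q^js_j^2=\tau w^2/J$. The function $G_\zeta(w)$ is a polynomial in $\zeta$. As a function of $w$, it is a finite trigonometric sum with frequencies $O(d^{1/8})$. For large $d$, it has three properties.

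(a) *For $\zeta\in[-1,1]$ and real $w$, $|G_\zeta(w)|\le1$.* With $p=\sin^2s\in[0,1]$, we have $|\varphi_\zeta(s)|^2\le(1-p^2)^2+p^2\le1$.

(b) *For $\zeta\in[-1,1]$ and $0\le z\le\rho$, $G_\zeta(z)=e^{i\tau\zeta z^2}+O(\rho^4/Q)$.* This follows from $\ln\varphi_\zeta(s)=i\zeta s^2+O(s^4)$ for small $s$.

(c) *For complex $|\zeta|\le1$ and all complex $w$,*
$$\ln|G_\zeta(w)|\le\min\{(1+2\delta)\tau|w|^2,\ Cd^{1/8}|w|\}.$$

To prove (c), note that $\ln|\varphi_\zeta(s)|\le\ell(|s|)$, where
$$\ell(y)=\ln(1+\sinh^2y+\sinh^4y)\le4\ln\cosh y\le\min\{2y^2,4y\}.$$
The bound $4y$ gives the second estimate in (c).

For the first estimate, there is $y_0=y_0(\delta)>0$ such that $\ell(y)\le(1+\delta)y^2$ outside $(y_0,4)$. Consecutive values $|s_j|$ differ by the factor $\sqrt Q\to\infty$, so at most one of them lies in $(y_0,4)$. For that one, use $\ell(y)\le2y^2$. Summing gives $\ln|G_\zeta(w)|\le(1+\delta+1/J)\tau|w|^2$, as required.

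**Step 2: An oscillatory integral.** Let
$$Y(w)=\int_{-1}^1G_\zeta(w)\,e^{-i\kappa\operatorname{artanh}\zeta}\,d\zeta .$$
For real $w$, replacing $\zeta$ by $-\zeta$ conjugates the integrand. So $Y$ is real on the real axis, and $|Y|\le2$ there by (a).

The integrand is analytic and bounded in the unit disc $|\zeta|<1$, and it extends continuously to the circle except at $\pm1$. We may therefore move the path to the lower unit semicircle, where $\operatorname{Im}\operatorname{artanh}\zeta=-\pi/4$. By (c),
$$|Y(w)|\le\pi\exp\big((1+2\delta)\tau|w|^2-\pi\kappa/4\big).\tag{7}$$

We also need $Y$ not to be too small near $\rho$. Let $Y_0(z)$ be the same integral with $e^{i\tau\zeta z^2}$ in place of $G_\zeta(z)$. Then
$$Y_0(\rho)=\int_{-1}^1e^{-i\kappa(\operatorname{artanh}\zeta-\zeta)}\,d\zeta .$$
For fixed $S$, rescaling shows that the range $|\zeta|\le S\kappa^{-1/3}$ contributes
$$\kappa^{-1/3}\Big(\int_{-S}^Se^{-is^3/3}ds+o(1)\Big).$$

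Van der Corput's lemma [13] states that $|\int e^{i\phi}|\le3/\Lambda$ on any interval where $\phi'$ is monotone and $|\phi'|\ge\Lambda$. On each of the two remaining intervals, the derivative $\kappa\zeta^2/(1-\zeta^2)$ is monotone and at least $\kappa^{1/3}S^2$. Together they contribute at most $6\kappa^{-1/3}S^{-2}$. Letting $d\to\infty$ and then $S\to\infty$ gives
$$\kappa^{1/3}Y_0(\rho)\to2\int_0^\infty\cos(s^3/3)\,ds=2\pi\operatorname{Ai}(0)>0 .$$

On $[0,\rho]$, we have $|Y_0'|\le\rho$ and, by (b), $Y-Y_0=o(\rho^{-2/3})$. So $Y\ge c\rho^{-2/3}$ on an interval of length $c\rho^{-5/3}$ ending at $\rho$, for some $c>0$. Hence
$$M:=\int_0^\infty Y(s)^2e^{-s}\,ds\ge c^3\rho^{-3}e^{-\rho}.\tag{8}$$

**Step 3: The mean function.** Define
$$F(w)=\frac1M\int_0^wY(s)^2e^{-s}\,ds=\sum_{k\ge1}F_kw^k .$$
On $[0,\infty)$, it increases from $0$ to $1$. By (8),
$$1-F(z)\le4e^{-z}/M\le e^{\rho'-z},\qquad\text{where }\rho'=\rho+O(\ln\rho).$$
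Thus $z(1-F(z))^2\le\rho'$ for all $z\ge0$. With $f(h)=F(|h|^2/\sqrt{2d})$, this gives
$$(1-f(h))^2|h|^2\le\sqrt{2d}\,\rho'=(1+o(1))\sqrt{\tfrac4\pi(1+\delta)(1+3\delta)\,d\ln d}.$$
The right side is at most $r_0^2$ for large $d$ if $\delta$ is small enough.

We record two bounds in the complex plane. Fix $\beta$ with $(1+2\delta)/(1+3\delta)<\beta<1$. By (7) and (8),
$$|F(w)|\le\eta\,e^{\beta|w|^2/2},\qquad \eta^2=C\rho^6e^{2\rho-\pi\kappa}=d^{-(1+\delta)/2+o(1)}.\tag{9}$$
By (8) and the second estimate in (c), for large $d$,
$$|F(w)|\le d\,\exp(d^{1/4}|w|).\tag{10}$$

**Step 4: The estimator.** For complex $|\lambda|<1/8$, put
$$K_\lambda(x)=(1+2\lambda)^{-d/2-1}\,x\,\exp\Big(\frac{\lambda|x|^2}{1+2\lambda}\Big).$$
This function is square integrable under every $N(h,I_d)$. Completing the square gives $\mathbb E^hK_\lambda(X)=e^{\lambda|h|^2}h$.

Since $Y^2$ is a finite trigonometric sum, $f(h)$ is a finite sum $\sum_\lambda\gamma_\lambda e^{\lambda|h|^2}$ with $|\lambda|=O(d^{-3/8})$. Its nonreal terms come in conjugate pairs. Hence
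$$A=\sum_\lambda\gamma_\lambda K_\lambda$$
is real, is square integrable under every $N(h,I_d)$, and has mean $f(h)h$.

**Step 5: The second moment at $h=0$.** The Hermite polynomials $H_\alpha$ form an orthogonal basis of $L^2(N(0,I_d))$, with $\mathbb E^hH_\alpha=h^\alpha$ and $\mathbb E^0H_\alpha^2=\alpha!$. So a square-integrable function with mean $h\sum_kp_k|h|^{2k}$ has second moment $\sum_k p_k^2\,w_k$ at $h=0$, with weights $w_k$ depending only on $k$ and $d$.

To find the weights, take $K_\lambda$ with small real $\lambda$. It has $p_k=\lambda^k/k!$ and $\mathbb E^0|K_\lambda|^2=d(1-4\lambda^2)^{-d/2-1}$. Comparing coefficients gives $w_k=d\,(2d)^k\,k!\prod_{j=1}^k(1+2j/d)$. Therefore
$$\mathbb E^0|A|^2\le d\sum_{k\ge1}F_k^2\,k!\,(1+2k/d)^k.\tag{11}$$

For $k\le d^{3/4}$, apply Cauchy's estimate to (9) on the circle $|w|^2=k/\beta$. It gives $F_k^2\,k!\le e\sqrt k\,\beta^k\eta^2$. Since $\beta(1+2k/d)$ stays below a constant less than one, these terms of the sum in (11) total $O(\eta^2)$.

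For $k>d^{3/4}$, Cauchy's estimate and (10) give $|F_k|\le d\,(ed^{1/4}/k)^k$. Using $k!\le k^k$, the $k$th term is at most
$$d^2\big(e^2\sqrt d\,(1/k+2/d)\big)^k\le d^2\,(3e^2d^{-1/4})^k .$$
These terms total $o(\eta^2)$.

Hence $\mathbb E^0|A|^2\le d^{(1-\delta)/2+o(1)}\le\sqrt d/\ln d$ for large $d$. ∎

## Appendix F: Proof of Theorem 3

For large $d$ and all $T\ge2$, we have $1\le n<T$ and
$$n\ge(T-1)\big(1-2/\sqrt{\ln d}\big),\qquad \frac{T}{T-n}\le\sqrt{\ln d}.\tag{12}$$
Gaussian integration gives
$$\mathbb E^hg(X)=e^{-\nu|h|^2},\qquad \mathbb E^0(g(X)-1)^2=(1-4\nu^2)^{-d/2}-1=O(1/\ln d).$$

*Strict truthfulness.* Suppose the user $(\mu,b)$ sends $(\hat\mu,v)$. Then $X\sim N(h,I_d)$ with $h=\sqrt n(\mu-\hat\mu)$. By Lemma 4,
$$\Delta:=\sqrt n\,(\mathbb E_\mu\bar a-\mu)=-h+rv+\mathbb E^hW=re^{-\nu|h|^2}v-(1-f(h))Ph .$$
The user maximizes $\langle b,\Delta\rangle$. The two terms on the right are orthogonal. With $x=|h|^2$, it follows that
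$$|\Delta|^2\le r^2e^{-2\nu x}+\min\{x,r_0^2\}.$$

The function $x\mapsto r^2(1-e^{-2\nu x})$ is increasing and concave. It vanishes at $0$ and equals $(1+\varepsilon/2)r_0^2$ at $x=r_0^2$. It therefore exceeds $\min\{x,r_0^2\}$ for every $x>0$.

So $|\Delta|<r$ whenever $\hat\mu\ne\mu$. When $\hat\mu=\mu$, we have $\Delta=rv$. Hence $\langle b,\Delta\rangle\le r$, with equality exactly at $(\hat\mu,v)=(\mu,b)$.

*Loss.* At the truthful message, $\mathbb E^0W=0$. Thus
$$L(\mu,m)=\frac Tn\Big(r^2+\frac T{T-n}\,\mathbb E^0|W|^2\Big).\tag{13}$$
The variables $g(X)$ and $\langle v,X\rangle$ are uncorrelated by parity, and $PA(X)$ is orthogonal to $v$. Therefore
$$\mathbb E^0|W|^2\le O(r^2/\ln d)+1+\sqrt d/\ln d=O(r^2/\ln d).$$
Substituting this bound and (12) into (13) gives $L(\mu,m)\le(1+o(1))c_Tr^2$. ∎

## Appendix G: Proof of Proposition 1

*Upper bound.* Let $e=(1,\dots,1)/\sqrt d$ and $c=2q-1$. Then $\langle b,e\rangle\ge c$ on $B_q$. Use the ratings of Definition 2 with the new choices
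$$n=\lfloor T/2\rfloor,\qquad r=d^{1/4},\qquad W=\langle v,X\rangle v-\frac{|X|^2-d}{cr}\,e .$$
In the notation of Appendix F, $\Delta=rv-Ph-|h|^2e/(cr)$. Since $\langle b,Ph\rangle=\langle b-v,Ph\rangle$,
$$\langle b,\Delta\rangle\le r-\frac r2|b-v|^2+|b-v|\,|h|-\frac{|h|^2}r .$$
The quadratic form in $(|b-v|,|h|)$ is negative definite, and the truth yields exactly $r$. So the mechanism is strictly truthful.

We have $\mathbb E^0W=0$ and $\mathbb E^0|W|^2=1+2\sqrt d/c^2$. Also $T/n\le3$ and $T/(T-n)\le2$. Formula (13) gives loss $O(\sqrt d)$.

*Lower bound.* Take any mechanism with finite loss, and define $n$, $r$ and $Z$ as in Appendix D. Let $p=d-\lceil qd\rceil$. Let $u$ be zero on the first $d-p$ coordinates, with independent uniform entries $\pm p^{-1/2}$ on the rest. Let $b(u)\in B_q$ be positive on the first $d-p$ coordinates and have the signs of $-u$ on the rest. Then $\langle b(u),u\rangle=-\sqrt{p/d}$.

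Apply (3) with $\mu=xu/\sqrt n$ and $b=b(u)$, and average over $u$. Cauchy–Schwarz, as in (5), gives
$$x\sqrt{p/d}\le r+r\Big(\mathbb E\big[\langle b(u),b(u')\rangle\exp(x^2\langle u,u'\rangle)\big]\Big)^{1/2}\le r\big(1+\exp(x^4/(4p))\big),$$
where $u'$ is an independent copy of $u$. Taking $x=p^{1/4}$ yields $L\ge r^2\ge p^{3/2}/(9d)$, which has order $\sqrt d$. ∎

## Appendix H: Proof of Proposition 2

The upper bound follows from Theorem 3.

For the lower bound, take a measurable best-response strategy $m(\mu,b)$ with finite expected loss $L$. Put
$$n=T-1,\qquad r^2=L/c_T,\qquad R(\mu,b)=\sqrt{L(\mu,m(\mu,b))/c_T}.$$
Then $\mathbb ER^2=r^2$, and (2) and (3) hold with $R(\mu,b)$ in place of $r$.

Define $\psi$ as in Appendix D, now using
$$Z=\sqrt n\,\big(\bar a(m(\mu,b))-\mu\big),\qquad X=n^{-1/2}\sum_{t\le n}(\theta_t-\mu),$$
and averaging over $(\mu,b)$ as well. Here $X\sim N(0,I_d)$ is independent of $(\mu,b)$, and $\mathbb E|Z|^2\le r^2$. So (5) is unchanged.

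For real $x$, put $\mu'=\mu+xu/\sqrt n$. The users $(\mu',\pm u)$ could send $m(\mu,b)$. Hence
$$-\mathbb ER(\mu',-u)\le\psi(x)-x\le\mathbb ER(\mu',u).$$
For either sign, the density of $(\mu',\pm u)$ relative to the prior has second moment $\exp(x^2/(n\omega^2))\le\exp(x^2/d)$. Cauchy–Schwarz therefore gives $|\psi(x)-x|\le r\exp(x^2/(2d))$.

Define $F$ and $z_0$ as in Appendix D, and let $\tilde F(w)=F(w)e^{-w/\sqrt{2d}}$. Then $|\tilde F|\le|F|$ on the right half-plane, and
$$\big|\tilde F(z)-e^{-z/\sqrt{2d}}\big|\le\sqrt{z_0/z}\qquad(z>0).$$

As before, assume $r^2\le2\sqrt{d\ln d}$ and use the same $\rho$. If $z_0\le(1-2\delta)\rho$, then Lemma 3 applies to $\tilde F$ and gives $\tilde F((1-\delta)\rho)\to0$. Since $\rho/\sqrt{2d}\to0$, this contradicts the last display for large $d$. Thus $r^2>(1-2\delta)\sqrt{2d}\,\rho$, and letting $\delta\to0$ completes the proof. ∎
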